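# A rank barrier for the training of wide shallow neural operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shallow neural operator with $m$ trunk neurons cannot beat the best rank-$m$ approximation of its labels. We show that training imposes a much lower limit. Consider $n_1$ well-conditioned input functions, any $n_2$ query points in $\mathbb R^d$ and any label matrix $Z$. With high probability over the Neural Tangent Kernel (NTK) initialization, gradient flow at time $t$ does essentially no better than the best approximation of rank $\tilde O((md+t\|Z\|_F^2)/n_1)$, however wide the branch net is. Hence, on every set of query points, a linear convergence rate for all bounded labels requires the trunk alone to have $\tilde\Omega(n_1n_2)$ parameters. Conversely, for random query points in logarithmic dimension, trunk width $\tilde O(n_1n_2)$ gives linear convergence. The width required by Xu, Li and Huang for this model is of order at least $(n_1n_2)^4$. The lower bound extends to gradient descent with small steps and to physics-informed training.

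## 1. Introduction

Many tasks in scientific computing require one partial differential equation (PDE) to be solved for many different data. Operator learning replaces these repeated solves by a network that approximates the solution operator. The operator network of Chen and Chen [2] and its deep version, the DeepONet [3], use two components. A trunk net produces $m$ basis functions, and a branch net produces their coefficients from the input function.

The known size restrictions for this architecture concern what it can represent. Lanthaler, Mishra and Karniadakis [4] bound the error from below by the tail, beyond index $m$, of the spectrum of the output covariance. Mukherjee and Roy [5] show that fitting $n$ noisy labels with a fixed number of bounded parameters requires $m=\Omega(n^{1/4})$. Neither bound involves the training algorithm. In the experiments of Heinlein and Taraz [6], the trunk basis does not account for the error of trained networks when $m$ is large.

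On the optimization side, Xu, Li and Huang [1] prove linear convergence for the shallow ReLU operator on $n_1$ inputs and $n_2$ query points when
$$m=\tilde\Omega\left(\frac{n_1^4n_2^4}{\min(\lambda_0,\tilde\lambda_0)^2(\lambda_0+\tilde\lambda_0)^2}\right).$$
Here $\lambda_0,\tilde\lambda_0$ are the least eigenvalues of the two limiting Gram matrices. Guarantees for other operator architectures appear in [7, 8]. For ordinary two-layer networks, [9] proves convergence with quadratically many parameters, and [10] gives upper and worst-case lower bounds on the width. A narrow layer can also make the tangent kernel vary [11], though this alone does not imply slow training.

The branch width $p$ does not appear in the condition of [1]. This looks like a loss in the proof, since a wide branch can interpolate with only about $n_2$ trunk neurons. We show that no choice of $p$ can make up for a narrow trunk. For every data set, the training error at time $t$ is essentially at least the spectral tail of $Z$ beyond index
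$$\tilde O\left(\frac{md+t\|Z\|_F^2}{\rho}\right),$$
where $\rho\le n_1$ is the stable rank of the inputs (Theorem 1). Until the time term takes over, this lowers the index $m$ of the rank bound by a factor of about $\rho/d$. It follows that the width in [1] cannot be reduced below $\rho n_2/d$, up to a logarithm, on any query set (Corollary 1). Theorem 2 shows that this is sharp up to a power of $d$. To our knowledge, no earlier lower bound for neural operators makes the usable rank decrease with the number of inputs.

The lower bound uses the homogeneity identity behind the balancedness results of Du, Hu and Lee [12], and a covering argument in the spirit of Bubeck and Sellke [13]. Our covering involves only the trunk parameters, and the concentration comes from the branch initialization. The upper bound follows the path-length scheme of [9]. It also uses Maurey's sampling argument as in [14], the small-ball method [15], and a lemma of Kelley and Meka [16].

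### 1.1 Notations

We write $[n]=\{1,\dots,n\}$ and $\sigma(x)=\max(x,0)$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C,C_1,\dots$ are positive universal constants, and $\gtrsim$ hides such a constant. The notations $\tilde O,\tilde\Omega$ hide logarithmic factors. We write $\mathbb P_w$ for the standard Gaussian measure on $\mathbb R^d$.

## 2. Preliminaries

We use the model of [1]. The inputs $u_1,\dots,u_{n_1}\in\mathbb R^q$ and the query points $y_1,\dots,y_{n_2}\in\mathbb R^d$ have norm at most one. Let $U\ne0$ be the matrix with rows $u_i^T$, and put
$$n=n_1n_2,\qquad \rho=\|U\|_F^2/\|U\|^2\le n_1 .$$
For orthonormal inputs, $\rho=n_1$. The predictions form the matrix $G=B(\tilde W)S(W)\in\mathbb R^{n_1\times n_2}$, where
$$B_{ir}=\frac1{\sqrt p}\sum_{l=1}^p\tilde a_{rl}\,\sigma(\tilde w_{rl}^Tu_i),\qquad S_{rj}=\frac{\phi_j(w_r)}{\sqrt m},\qquad \phi_j(w)=\sigma(w^Ty_j).$$
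The initial weights $w_r(0),\tilde w_{rl}(0)$ are standard Gaussian and the $\tilde a_{rl}$ are uniform signs, all independent. The signs stay fixed, and $\Theta=(W,\tilde W)$ is trained on $L=\frac12\|G-Z\|_F^2$. We write $G^t$ for the prediction at time $t$ and $B_0=B(\tilde W(0))$.

The lower bound uses only the following property of the trunk, which the ReLU trunk satisfies.

**Condition 1.** We have $\phi_j(w)=Q_j(w,\sigma(w^Ty_j))$, where the $Q_j$ are homogeneous polynomials of a common degree $\kappa\ge1$. For every $R\ge1$, each $\phi_j$ is $30R^2$-Lipschitz on the ball of radius $R$.

The Cauchy–Schwarz inequality and Condition 1 give
$$\|B(\tilde W)-B(\tilde W')\|_F\le\|U\|\,\|\tilde W-\tilde W'\|_F, \tag{1}$$
$$\|S(W)-S(W')\|_F\le30\,n^{3/2}\|W-W'\|_F\quad\text{if }\ \|W\|_F^2,\|W'\|_F^2\le n. \tag{2}$$

A *gradient flow* is a locally Lipschitz curve with $\dot\Theta=-\nabla L$ for almost every $t$. The gradient is computed by the chain rule, and each occurrence of $\sigma'(0)$ may take any value in $[0,1]$ at each time. This includes the convention of [1]. Such flows exist by Lemma 6, and our results hold for all of them. A Lipschitz function of $t$ has zero derivative almost everywhere on its zero set. The chain rule therefore holds along the flow whatever values of $\sigma'(0)$ are used, and
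$$\dot L=-\|\dot\Theta\|^2\quad\text{for almost every }t. \tag{3}$$

For the lower bound we take labels $Z=Z_*+\tau\Xi$. Here $Z_*$ is any fixed matrix, $\tau\ge0$, and $\Xi$ is a standard Gaussian matrix independent of the initialization. Let $\mu_1\ge\dots\ge\mu_{n_2}$ be the eigenvalues of
$$\Sigma=\mathbb E\,Z^TZ=Z_*^TZ_*+\tau^2n_1I,\qquad\text{and put}\qquad e_k=\sum_{j>k}\mu_j .$$
When $\tau=0$, we have $\operatorname{tr}\Sigma=\|Z\|_F^2$, and $e_k$ is the squared error of the best rank-$k$ approximation of $Z$. We fix $\epsilon\in(0,\frac12]$ and an integer $2\le k<n_2$ with $\mu_k>0$, and set $\Lambda=\log(n+1/\mu_k)$.

## 3. Continuous Time Analysis

Before it can fit the labels, the network must cancel its random initial output. We compare the distance that the flow can travel with the distance that the branch would need to travel. The first distance is controlled by the norm of the trunk alone.

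**Lemma 1.** *Under Condition 1, let $\zeta>0$ satisfy $\zeta\ge\|Z\|_F$. Then every gradient flow obeys*
$$\|\Theta(T)-\Theta(0)\|^2\le\left(\|W(0)\|_F^2+T\zeta^2\right)\log\left(1+\frac{2L(0)}{\zeta^2}\right).$$

Next we fix the trunk. In directions where $S$ is large, the branch must move to cancel $B_0S$. In directions where $S$ is small, it must move to produce $Z$. The following lemma treats both cases at once.

**Lemma 2.** *Put $\gamma=3\mu_k/\|U\|_F^2$ and $\beta=\sqrt{3\mu_k/\rho}$. Fix $S\in\mathbb R^{m\times n_2}$ and $x>0$. With probability at least $1-e^{-x}$, every $B\in\mathbb R^{n_1\times m}$ satisfies*
$$\left(\|BS-Z\|_F^2+\gamma\|B-B_0\|_F^2\right)^{1/2}\ge\sqrt{(k-1)\mu_k+e_k}-\beta\left(1+\sqrt{2x}\right).$$

The trunk has only $md$ parameters, so this estimate can be made uniform over it.

**Lemma 3.** *Under Condition 1, suppose that $C\Lambda md\le\epsilon\rho k$. With probability at least $1-2/n$, we have $\|B_0\|_F^2\le n^3$ and*
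$$\|B(\tilde W)S(W)-Z\|_F^2\ge(1-\epsilon)e_k$$
*whenever $\|W\|_F^2\le n$ and $\|\tilde W-\tilde W(0)\|_F^2\le\rho k/24$.*

These lemmas lead to our main result.

**Theorem 1.** *Assume Condition 1 and $md\ge\log n$, and let $p\ge1$ be arbitrary. With probability at least $1-4/n$, every gradient flow satisfies*
$$\|G^t-Z\|_F^2\ge(1-\epsilon)\,e_k$$
*at all times $t\ge0$ such that*
$$C\Lambda\,(md+t\operatorname{tr}\Sigma)\le\epsilon\rho k. \tag{4}$$

**Proof Sketch:** Since $\|W(0)\|_F^2$ is about $md$, Lemma 1 bounds the squared displacement by a constant times $\Lambda(md+t\operatorname{tr}\Sigma)$. Under (4), the flow is still in the region covered by Lemma 3. The trunk is not assumed to stay near its initial value.

**Corollary 1.** *Fix any inputs and query points with $n_2\ge4$, any $p\ge1$ and any $\lambda\in(0,1]$. Assume Condition 1 and*
$$\log n\le md\le\frac{c\,\rho\,n_2}{\log(n/\lambda)}.$$
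*Then there is a deterministic $Z$ with $\|Z\|_F\le2/n$ such that, with probability at least $1-4/n$, no gradient flow satisfies $\|G^t-Z\|_F^2\le e^{-\lambda t}\|G^0-Z\|_F^2$ for all $t$.*

The choice $\lambda=\lambda_0+\tilde\lambda_0$ limits every possible improvement of the width in [1, Theorem 1]. A polynomially slower rate changes only the logarithm.

We now show that the bound is nearly attained.

**Condition 2.** The trunk is the ReLU trunk and $d\ge C\log(2n_2)$. The points $y_j$ are uniform on the unit sphere, independent of each other and of the initialization.

For $v\in\mathbb R^{n_2}$, let $f_v(w)=\sum_jv_j\sigma(w^Ty_j)$. We need $f_v$ to stay away from zero on many neurons after they move. A Lipschitz estimate would lose a power of $n_2$, so we use polynomial approximation.

**Lemma 4.** *Assume Condition 2 and fix an integer $K\in[d,d^{13}]$. With probability at least $1-e^{-d/40}$, the following holds for every unit vector $v$. There are a polynomial $P$ of degree at most $Kd$ and a set $E$ with $\mathbb P_w(E)\le2e^{-d/40}$ such that $|f_v-P|\le2d^2/K$ on the unit ball around each $w\notin E$.*

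**Lemma 5.** *Assume Condition 2. With probability at least $1-3e^{-d/40}$, for every unit vector $v$ the set*
$$\mathcal A_v=\left\{w:\ \|w\|\le\tfrac32\sqrt d,\ \text{ and }\ |f_v(w')|\ge2d^{-11}\text{ whenever }\|w'-w\|\le d^{-67}\right\}$$
*satisfies $\mathbb P_w(\mathcal A_v)\ge d^{-23}$.*

**Theorem 2.** *Assume Condition 2. Let the inputs be unit vectors with $\nu=\lambda_{\min}(UU^T)>0$, and let $p\ge1$ and $\delta\in(0,1)$. If*
$$m\ge\frac{n_1n_2\,d^{205}}{\delta\nu},$$
*then with probability at least $1-\delta-4e^{-d/40}$, for every $Z$ with $\|Z\|_F^2\le n$ and every gradient flow,*
$$\|G^t-Z\|_F^2\le\exp(-2\nu d^{-46}t)\,\|G^0-Z\|_F^2\qquad(t\ge0).$$
*If the trunk is frozen at $W(0)$, the same conclusion holds as soon as $m\ge d^{25}(n_2+\log n_1)$ and $mp\ge n_1n_2d^{205}/(\delta\nu)$.*

**Remark 1.** Take orthonormal inputs and random query points with $d$ of order $\log n_2$. Corollary 1 and Theorem 2 then place the threshold for linear convergence, at an inverse polylogarithmic rate, at $m=n_1n_2$ up to polylogarithmic factors. This holds for every $p$. The powers of $d$ are not optimized, and Theorem 2 does not assert the particular rate $\lambda_0+\tilde\lambda_0$.

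**Remark 2.** Theorem 1 gives a long delay when the labels are small compared with the initial output, whose entries are of order one for unit data. This happens when outputs are normalized in the same way as inputs.

For example, let $n_1=n_2=N$ be large and $U=Z=I$, so that the target is the identity operator. If $2\log N\le md\le cN^2/\log N$, Theorem 1 gives
$$\|G^t-Z\|_F^2\ge0.98\,\|Z\|_F^2\qquad\text{for all }t\le cN/\log N .$$
The rank bound gives nothing here once $m\ge N$. Now take $m=N^{3/2}$, $p=N$ and the query points of Remark 1. With the trunk frozen, the same initial network reaches error $1/N$ in polylogarithmic time. Thus the delay is caused by training the trunk.

## 4. Discrete Time Analysis

Consider the iteration $\Theta_{s+1}=\Theta_s-\eta\nabla L(\Theta_s)$, with a fixed value $\sigma'(0)\in[0,1]$ and predictions $G_s$. The discrete theorem of [1] allows every step size below a stated bound. To limit its width requirement, it is therefore enough to treat small steps.

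**Theorem 3.** *In the setting of Theorem 1, let $T$ satisfy (4). There is $\eta_0>0$, depending on the problem, such that for each $\eta\le\eta_0$, with probability at least $1-5/n$,*
$$\|G_s-Z\|_F^2\ge(1-\epsilon)^2e_k\qquad\text{for all }s\le T/\eta .$$
*Likewise, for the labels of Corollary 1 and each sufficiently small $\eta$, the bound $\|G_s-Z\|_F^2\le(1-\eta\lambda/2)^s\|G_0-Z\|_F^2$ fails for some $s$ with probability at least $1-5/n$.*

Since the loss is not smooth, we use a standard compactness statement (compare [17]).

**Lemma 6.** *Under Condition 1, fix the labels, $\Theta_0$ and $T$. Interpolate the iterates linearly, placing $\Theta_s$ at time $\eta s$. Every sequence of step sizes tending to zero has a subsequence along which these curves converge uniformly on $[0,T]$ to a gradient flow.*

**Proof Sketch of Theorem 3:** If the bound failed for arbitrarily small steps, a limiting flow would violate Theorem 1.

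## 5. Physics-Informed Neural Operators

As in [1], take the trunk activation $\sigma^3$ and the operator $\mathcal L=\partial_{y_0}-\Delta_{\bar y}+1$. Here $y=(y_0,\bar y)\in\mathbb R^d$, so $d$ counts time as well as space. There are $n_2$ interior points $y_j$ and $n_3$ boundary points $\tilde y_j$, all of norm at most one. The input $u_i$ comes with a source term $f_i$ and boundary data $g_i$, and the loss is
$$L=\frac1{2n_2}\sum_{i,j}\big(\mathcal LG(u_i)(y_j)-f_i(y_j)\big)^2+\frac1{2n_3}\sum_{i,j}\big(G(u_i)(\tilde y_j)-g_i(\tilde y_j)\big)^2 .$$
In [1] the data $f,g$ are written without the index $i$, which gives labels of rank one. Our bound concerns the case in which they vary with the input.

Let the $i$-th row of $Z$ consist of the numbers $f_i(y_j)/\sqrt{n_2}$ and $g_i(\tilde y_j)/\sqrt{n_3}$. Arrange the predictions in a matrix $G$ in the same way, so that $L=\frac12\|G-Z\|_F^2$.

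**Theorem 4.** *Theorem 1, Corollary 1 and Theorem 3 hold for this loss, with $n_2$ replaced by $n_2+n_3$. In particular, suppose that $n_2+n_3\ge4$ and $md\ge\log n$. Linear convergence at rate $\lambda\in(0,1]$, with probability at least $1/2$ for all data bounded by one, requires*
$$md\ge\frac{c\,\rho\,(n_2+n_3)}{\log(n/\lambda)}.$$

The reason is that $\mathcal L$ acts on $y$ and so preserves homogeneity in $w$.

## 6. Conclusion and Future Work

Under the NTK initialization, a shallow neural operator with $m$ trunk functions is held, for a long time, to the accuracy of rank about $md/\rho$. This makes the width needed for linear convergence grow with the product $\rho n_2$, and the product is sufficient for random query points up to powers of $d$. Three questions remain open here. The first is the exact dependence on $d$. The second is whether the barrier persists for long times when the labels have a large low-rank part. The third is an explicit step size in Theorem 3, which our compactness argument does not provide.

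## References

1. X. Xu, Y. Li, Z. Huang. Convergence analysis of wide shallow neural operators within the framework of Neural Tangent Kernel. arXiv:2412.05545.
2. T. Chen, H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Trans. Neural Netw.*, 1995.
3. L. Lu, P. Jin, G. Pang, Z. Zhang, G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nat. Mach. Intell.*, 2021.
4. S. Lanthaler, S. Mishra, G. E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. *Trans. Math. Appl.*, 2022.
5. A. Mukherjee, A. Roy. Size lowerbounds for deep operator networks. *TMLR*, 2024.
6. A. Heinlein, J. Taraz. The error of deep operator networks is the sum of its parts: branch-trunk and mode error decompositions. arXiv:2602.21910.
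7. P. Cisneros-Velarde, B. Shrimali, A. Banerjee. Optimization for neural operators can benefit from width. arXiv:2502.00705.
8. M. Nguyen, N. Mücke. Optimal convergence rates for neural operators. arXiv:2412.17518.
9. S. Oymak, M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674.
10. A. Munteanu, S. Omlor, Z. Song, D. P. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. arXiv:2206.12802.
11. C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. arXiv:2010.01092.
12. S. S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.
13. S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. *J. ACM*, 2023.
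14. M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.
15. S. Mendelson. Learning without concentration. *J. ACM*, 2015.
16. Z. Kelley, R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. arXiv:2103.14134.
17. D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
18. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
19. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

# Appendix

## 7. Proof of Continuous Time Analysis

### 7.1 Proof of Lemma 1

We may assume $T>0$ and $L(0)>0$. The identity $x\sigma'(x)=\sigma(x)$ holds for every choice of $\sigma'(0)$, so Euler's identity gives $\langle w,\nabla\phi_j(w)\rangle=\kappa\phi_j(w)$. Hence
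$$\frac{d}{dt}\|W\|_F^2=-2\kappa\langle G-Z,G\rangle=-\kappa\left(2L+\|G\|_F^2-\|Z\|_F^2\right)\le-\kappa(2L-\zeta^2).$$
Put $A=\|W(0)\|_F^2+T\zeta^2$. Integrating and using $\kappa\ge1$, we obtain $\int_0^TL\,dt\le A/2$.

Let $t_0=A/(2L(0))$. By (3) and integration by parts,
$$\int_0^T(t+t_0)\|\dot\Theta\|^2dt\le t_0L(0)+\int_0^TL\,dt\le A .$$
The Cauchy–Schwarz inequality now gives $\big(\int_0^T\|\dot\Theta\|\,dt\big)^2\le A\log(1+T/t_0)$. Finally, $T/t_0=2TL(0)/A\le2L(0)/\zeta^2$. ∎

### 7.2 Proof of Lemma 2

Condition on the signs, and let $M=(I+S^TS/\gamma)^{-1}$. Minimizing over each row of $B$ is a ridge regression. It shows that the minimum of the left side equals
$$F=\|(B_0S-Z)M^{1/2}\|_F=\big\|[\sqrt\gamma B_0,\,-Z]\,V\big\|_F,\qquad V=\begin{pmatrix}S/\sqrt\gamma\\ I\end{pmatrix}M^{1/2}.$$
We have $V^TV=I$. By (1), $F$ is a Lipschitz function of the Gaussian vector $(\tilde W(0),\Xi)$, with constant $\max(\sqrt\gamma\|U\|,\tau)$. This constant equals $\beta$, since $\gamma\|U\|^2=\beta^2$ and $\tau^2\le\mu_k/n_1\le\beta^2$.

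We next bound $\mathbb EF^2$. The columns of $B_0$ are independent, and their means are parallel to the vector $(\|u_i\|)_i$. Let $\Pi$ be the orthogonal projection onto the complement of this vector. The entry $(B_0)_{ir}$ has variance $c_0\|u_i\|^2$, where $c_0=\frac12-\frac1{2\pi}>\frac13$. Splitting into mean and variance, and applying $\Pi$ to the mean, we get
$$\mathbb EF^2\ge c_0\|U\|_F^2\operatorname{tr}(S^TSM)+\|\Pi Z_*M^{1/2}\|_F^2+\tau^2n_1\operatorname{tr}M .$$
Since $S^TSM=\gamma(I-M)$, it follows that
$$\mathbb EF^2\ge\operatorname{tr}\big[\mu_k(I-M)+\Sigma'M\big],\qquad\Sigma'=Z_*^T\Pi Z_*+\tau^2n_1I .$$

The matrix $\Sigma-\Sigma'$ is positive semidefinite of rank at most one, so the eigenvalues of $\Sigma'$ satisfy $\mu_j'\ge\mu_{j+1}$. In an eigenbasis of $\Sigma'$, the diagonal entries of $M$ lie in $[0,1]$. Therefore
$$\mathbb EF^2\ge\sum_j\min(\mu_k,\mu_j')\ge(k-1)\mu_k+e_k .$$
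Lemma 7 completes the proof. ∎

### 7.3 Proof of Lemma 3

The hypothesis implies $m\le n$, so $\mathbb E\|B_0\|_F^2=m\|U\|_F^2/2\le n^2$. By Markov's inequality, $\|B_0\|_F^2\le n^3$ with probability at least $1-1/n$. On this event, (1) shows that every $B=B(\tilde W)$ under consideration has $\|B\|_F\le2n^{3/2}$.

Choose a net of the ball $\{\|W\|_F^2\le n\}\subset\mathbb R^{md}$ with mesh $\beta/(60n^3)$. Since $\beta\ge\sqrt{\mu_k/n}$, it can be taken to have at most
$$\left(1+120n^4/\sqrt{\mu_k}\right)^{md}\le e^{C_1md\Lambda}$$
points. Apply Lemma 2 to $S(W')$ at every net point $W'$, with $x=(C_1+1)md\Lambda$. The total failure probability is at most $e^{-md\Lambda}\le1/n$.

By (2), replacing $W$ by a nearest net point changes $BS(W)$ by at most $\beta$ in Frobenius norm. Hence, for all admissible $W$ and $\tilde W$,
$$\left(\|G-Z\|_F^2+\gamma\|B-B_0\|_F^2\right)^{1/2}\ge a-b,$$
where $a^2=(k-1)\mu_k+e_k$ and $b=\beta(2+\sqrt{2x})$.

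We use the inequality $\max(a-b,0)^2\ge(1-\epsilon)a^2-b^2/\epsilon$. For $C$ large, the hypothesis gives $b^2/\epsilon\le k\mu_k/8$. By (1), we also have $\gamma\|B-B_0\|_F^2\le\beta^2\rho k/24=k\mu_k/8$. Thus
$$\|G-Z\|_F^2\ge(1-\epsilon)e_k+\left[(1-\epsilon)(k-1)-\tfrac k4\right]\mu_k .$$
The bracket is nonnegative because $k\ge2$ and $\epsilon\le\frac12$. ∎

### 7.4 Proof of Theorem 1

We may assume that (4) holds at $t=0$. Then Lemma 3 applies, and $Cmd\le n$. By Lemma 7, each of the following bounds fails with probability at most $1/n$:
$$\|W(0)\|_F\le\sqrt{md}+\sqrt{2\log n}\le\sqrt{6md},$$
$$\|Z\|_F\le\sqrt{\operatorname{tr}\Sigma}+\tau\sqrt{2\log n}\le2\sqrt{\operatorname{tr}\Sigma}.$$
The last step uses $\operatorname{tr}\Sigma\ge\tau^2n$. Let $\mathcal E$ be the event on which these bounds and the conclusion of Lemma 3 hold. It has probability at least $1-4/n$.

On $\mathcal E$, inequality (2) and $S(0)=0$ give $\|G^0\|_F\le30n^{7/2}$. Take $\zeta^2=4\operatorname{tr}\Sigma\ge\mu_k$. Then $2L(0)/\zeta^2\le2+1800n^7/\mu_k$. For $C$ large, Lemma 1 and (4) yield
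$$\|\Theta(t)-\Theta(0)\|^2\le C_2\Lambda(md+t\operatorname{tr}\Sigma)\le\rho k/24 .$$
In particular, $\|W(t)\|_F\le\sqrt{6md}+\sqrt{n/24}\le\sqrt n$. Lemma 3 therefore applies at $\Theta(t)$. ∎

### 7.5 Proof of Corollary 1

Take $Z_*=0$, $\tau^2=\lambda/n^3$, $k=\lfloor n_2/2\rfloor$, $\epsilon=\frac12$ and $T=n^2/\lambda$. Then $\Lambda\le4\log(n/\lambda)$ and $T\operatorname{tr}\Sigma=1$, so (4) holds at $T$ if $c$ is small. Also $e_k\ge\tau^2n/2$. On the event $\mathcal E$ of Section 7.4,
$$\|Z\|_F\le\frac2n,\qquad\|G^0-Z\|_F^2\le10^3n^7,\qquad\|G^T-Z\|_F^2\ge\frac{\lambda}{4n^2}.$$
The hypothesis forces $\log(n/\lambda)\le cn$. For small $c$, it follows that
$$\|G^T-Z\|_F^2>e^{-\lambda T/2}\|G^0-Z\|_F^2, \tag{5}$$
since $\lambda T=n^2$. By Fubini's theorem, there is a value of $Z$ given which $\mathcal E$ has probability at least $1-4/n$. ∎

### 7.6 Proof of Lemma 4

In the rest of this section we write $N=n_2$. By Condition 2, we may assume that $N\le e^{d/200}$ and that $d$ exceeds a large universal constant. The symbols $\mathbb P_y,\mathbb E_y$ refer to a fresh uniform point on the sphere.

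*Step 1: splitting the activation.* The formula $|z|=\frac2\pi\int_0^\infty(1-\cos\omega z)\,\omega^{-2}d\omega$ gives $\sigma=\psi+h/K$, where
$$\psi(z)=\frac z2+\frac1{\pi K}+\frac1\pi\int_0^K\frac{1-\cos\omega z}{\omega^2}\,d\omega,\qquad h(z)=-\frac K\pi\int_K^\infty\frac{\cos\omega z}{\omega^2}\,d\omega .$$
We have $|h|\le1$. The sine integral is bounded by $2$, so $|\psi'|\le2$ and $h$ is $3K$-Lipschitz.

Replace the cosine in $\psi$ by its Taylor polynomial of degree $Kd$, and call the result $\psi_0$. For $|z|\le2\sqrt d$,
$$|\psi(z)-\psi_0(z)|\le\frac1K\,\frac{(2K\sqrt d)^{Kd+1}}{(Kd+1)!}\le\frac1{K\sqrt N}. \tag{6}$$

Suppose that the matrix $[x,x']\in\mathbb R^{d\times2}$ has least singular value at least $e^4$. Then $\|\omega x\pm\omega'x'\|\ge e^4d$ for all $\omega,\omega'\ge K$. The product formula for cosines and Lemma 8(ii) give
$$\left|\mathbb E_y\,h(x^Ty)\,h(x'^Ty)\right|\le e^{-d}. \tag{7}$$

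*Step 2: an event for the query points.* Fix a net $\mathcal X$ of the ball of radius $2\sqrt d$, with mesh $1/(3K\sqrt N)$ and $2|\mathcal X|\le e^{d^2}$. For $s\in[N]$, put $t_s=\sqrt{d^3/s}$. For $s\ge d^3$, put $k_s=\lceil32s/d^2\rceil\le33s/d^2$.

Consider averages $\bar H$ of $k_s$ functions of the form $y\mapsto\pm h(x^Ty)$ with $x\in\mathcal X$. There are at most $e^{33s}$ of them. Call such an average *$s$-quiet* if $\mathbb P_y(|\bar H|\ge t_s/2)\le e^{-d/25}$.

A fixed $s$-quiet average satisfies $|\bar H(y_j)|\ge t_s/2$ at $s$ or more indices with probability at most $N^se^{-sd/25}$. By a union bound, with probability at least $1-e^{-d/40}$ this happens for no $s\ge d^3$ and no $s$-quiet average. We work on this event.

*Step 3: the high frequencies are rarely large.* For a unit vector $v$, let $E_v$ be the set of $w$ within distance $2$ of some $x\in\mathcal X$ with $|\sum_jv_jh(x^Ty_j)|>d^2$. We claim that $\mathbb P_w(E_v)\le e^{-d/40}$.

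Suppose not. Draw a Gaussian $w$ conditioned on $E_v$, and let $x$ be the first such net point. Let $H(y)=\pm h(x^Ty)$, with the sign chosen so that $\sum_jv_jH(y_j)>d^2$. Put $F(y)=\mathbb EH(y)$. Then
$$\sum_jF(y_j)^2>d^4\ge\sum_{s=1}^Nt_s^2 .$$
So for some $s$, at least $s$ indices have $|F(y_j)|>t_s$. Since $|F|\le1$, this $s$ is at least $d^3$.

Write $F(y)^2$ using two independent copies of $H$. Conditioning increases the probability of any event for the pair $(w,w')$ by a factor of at most $e^{d/20}$. If $[w,w']$ has least singular value at least $\sqrt d/2$, then (7) applies to $[x,x']$. By Lemma 8(i),
$$\mathbb E_yF^2\le e^{-d}+e^{d/20}e^{-d/10}\le2e^{-d/20}.$$
As $t_s^2\ge1/N$, we get $\mathbb P_y(|F|\ge t_s/4)\le32Ne^{-d/20}$.

Let $\bar H$ be the average of $k_s$ independent copies of $H$. For each $y$, Hoeffding's inequality gives $\mathbb P(|\bar H(y)-F(y)|\ge t_s/4)\le2e^{-d}$. Consequently
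$$\mathbb E\,\mathbb P_y(|\bar H|\ge t_s/2)\le2e^{-d}+32Ne^{-d/20}\le\tfrac14e^{-d/25},$$
so $\bar H$ is $s$-quiet with probability at least $3/4$. With probability at least $1-2Ne^{-d}$, it is within $t_s/4$ of $F$ at every $y_j$. A realization with both properties contradicts Step 2. This proves the claim.

*Step 4: conclusion.* Let $P(w)=\sum_jv_j\psi_0(w^Ty_j)$ and $E=E_v\cup\{\|w\|>\frac32\sqrt d\}$. The second set has measure at most $e^{-d/8}$ by Lemma 7. Suppose that $w\notin E$ and $\|w'-w\|\le1$. Then $\|w'\|\le2\sqrt d$, and a net point nearest to $w'$ lies within distance $2$ of $w$. Hence $|\sum_jv_jh(w'^Ty_j)|\le d^2+1$. Together with (6), this gives $|f_v(w')-P(w')|\le(d^2+2)/K\le2d^2/K$. ∎

### 7.7 Proof of Lemma 5

We work on the events of Lemma 4 for $K=d^2$ and $K=d^{13}$, and on the event that $|y_i^Ty_j|\le\frac12$ for all $i\ne j$. By Lemma 8(ii), the last event fails with probability at most $N^2e^{-d/8}\le e^{-d/40}$. Fix a unit vector $v$.

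*Step 1: a small-ball estimate.* Let $w,w'$ be independent standard Gaussian vectors and let $D=2d^3$. Define
$$g=\frac1{2D}\sum_{l=0}^{2D-1}(-1)^lf_v\left(w\cos\frac{\pi l}D+w'\sin\frac{\pi l}D\right).$$
Each argument of $f_v$ is standard Gaussian. The alternating sum annihilates trigonometric polynomials of degree less than $D$. Lemma 4 with $K=d^2$ therefore shows that $|g|\le2$ outside an event of probability $4De^{-d/40}$. Since $\mathbb Eg^4\le3N^2$, the Cauchy–Schwarz inequality gives
$$\mathbb E[g^2;\,|g|>2]\le d^{-20}.$$

Let $f^{(b)}$ be the Hermite component of $f_v$ of degree $b$, and let $X_b$ be a sum of $b$ independent uniform signs. Mehler's formula and the identity $\cos^b\theta=\mathbb Ee^{i\theta X_b}$ give
$$\mathbb Eg^2=\sum_b\|f^{(b)}\|_{L^2}^2\,\frac1{2D}\sum_{l=0}^{2D-1}(-1)^l\cos^b\frac{\pi l}D=\sum_b\|f^{(b)}\|_{L^2}^2\,\mathbb P(X_b\equiv D\bmod2D).$$
Keep only the term $b=D^2$. As $D$ is even, $\mathbb P(X_b=D)\gtrsim1/D$. By Lemma 8(iii),
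$$\|f^{(b)}\|_{L^2}^2=\hat\sigma_b^2\sum_{i,j}v_iv_j(y_i^Ty_j)^b\ge\hat\sigma_b^2(1-N2^{-b})\gtrsim D^{-5}.$$
Thus $\mathbb Eg^2\gtrsim D^{-6}$, and so
$$d^{-19}\le\mathbb Eg^2\le2d^{-20}+4\,\mathbb P(|g|\ge d^{-10}).$$
If $|g|\ge d^{-10}$, one of its $2D$ terms has $|f_v|\ge d^{-10}$. Therefore
$$\mathbb P_w(|f_v|\ge d^{-10})\ge\frac{d^{-19}}{16D}\ge2d^{-23}. \tag{8}$$

*Step 2: stability.* Let $P$ and $E$ come from Lemma 4 with $K=d^{13}$. The degree of $P$ is at most $d^{14}$, and the approximation error is at most $2d^{-11}$. By Lemma 9, outside a set of measure $d^{-24}$ we have $\|\nabla^bP(w)\|_F\le(Cd^{66})^b|P(w)|$ for all $b$. Taylor's formula then gives $|P(w')|\ge|P(w)|/2$ whenever $\|w'-w\|\le d^{-67}$.

From the set in (8), remove this exceptional set, the set $E$, and $\{\|w\|>\frac32\sqrt d\}$. The remainder has measure at least $d^{-23}$. For $w$ in the remainder and $\|w'-w\|\le d^{-67}$,
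$$|f_v(w')|\ge\tfrac12\left(d^{-10}-2d^{-11}\right)-2d^{-11}\ge2d^{-11}.$$
∎

### 7.8 Proof of Theorem 2

Condition on query points for which Lemma 5 holds. Choose a net $\mathcal V$ of the unit sphere of $\mathbb R^N$, with mesh $d^{-11}/(2\sqrt{dN})$ and $|\mathcal V|\le e^{Nd}$. For $v\in\mathcal V$ and $i\in[n_1]$, call a pair $(r,l)$ *good* if $w_r(0)\in\mathcal A_v$ and $\tilde w_{rl}(0)^Tu_i\ge1$.

For each $r$, the fraction of indices $l$ that give a good pair lies in $[0,1]$ and has mean at least $d^{-23}/7$. These fractions are independent over $r$. By the Chernoff bound, there are at least $mp\,d^{-23}/14$ good pairs, except with probability $\exp(-md^{-23}/56)$. In both cases of the theorem, $m\ge d^{25}(N+\log n_1)$. Hence this count holds for all $v\in\mathcal V$ and all $i$ with probability at least $1-e^{-d/40}$.

Also $\mathbb E\|G^0\|_F^2=n/4$. So with probability at least $1-\delta$, we have $2L(0)\le3n/\delta$ for all admissible $Z$.

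Put $R^2=md^{-158}$ for joint training, and $R^2=mp\,d^{-158}$ for a frozen trunk. Suppose that $\|\Theta-\Theta(0)\|\le R$. At most $md^{-24}$ trunk vectors have moved by more than $d^{-67}$, and at most $mp\,d^{-24}$ branch vectors have moved by $1$ or more. Moreover, replacing a unit vector $v$ by a nearest point of $\mathcal V$ changes $f_v$ by at most $d^{-11}$ on the ball of radius $2\sqrt d$. Thus, for every unit $v$ and every $i$, at least $mp\,d^{-24}$ pairs satisfy
$$\tilde w_{rl}^Tu_i>0,\qquad|f_v(w_r)|\ge d^{-11}.$$

Let $v_i$ be the $i$-th row of $G-Z$. Then
$$\nabla_{\tilde w_{rl}}L=\frac{\tilde a_{rl}}{\sqrt{mp}}\sum_i\sigma'(\tilde w_{rl}^Tu_i)\,f_{v_i}(w_r)\,u_i .$$
With $\lambda=\nu d^{-46}$, it follows that
$$\|\dot\Theta\|^2\ge\frac\nu{mp}\sum_{i,r,l}\sigma'(\tilde w_{rl}^Tu_i)^2f_{v_i}(w_r)^2\ge2\lambda L .$$

Identity (3) also holds when the trunk is frozen. While the flow stays in the ball and $L>0$, it gives $\dot L\le-2\lambda L$ and $\frac d{dt}\sqrt{2L}\le-\sqrt\lambda\,\|\dot\Theta\|$. If $L$ reaches zero, the flow stops. The squared length of the path is therefore at most
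$$\frac{2L(0)}\lambda\le\frac{3nd^{46}}{\delta\nu}<R^2 .$$
The flow never reaches the boundary of the ball, so the decay estimate holds for all $t$. ∎

## 8. Proof of Discrete Time Analysis

### 8.1 Proof of Lemma 6

Stop each interpolated curve at time $T$, or earlier if its distance from $\Theta_0$ reaches $1+\sqrt{TL(0)}$. The stopped curves are uniformly Lipschitz. Along a subsequence they converge uniformly, and the stopping times converge to some $T'$.

The values of $\sigma'$ used by the iteration form finitely many step functions of time with values in $[0,1]$. Along a further subsequence they converge weak-$*$ in $L^\infty$. Each limit takes values in $[0,1]$. It agrees almost everywhere with the derivative of $\sigma$ on the set where the limiting preactivation is nonzero.

The gradient is affine in these values, with coefficients that are continuous in $\Theta$. We can therefore pass to the limit in the integrated iteration, and the limit is a gradient flow on $[0,T']$. By (3) and the Cauchy–Schwarz inequality, it stays within distance $\sqrt{TL(0)}$ of $\Theta_0$. Hence the curves in the subsequence are eventually not stopped early, and $T'=T$. Concatenating such flows extends the limit to $[0,\infty)$. ∎

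### 8.2 Proof of Theorem 3

On the event $\mathcal E$, Theorem 1 applies to every gradient flow. Lemma 6 then gives
$$\liminf_{\eta\to0}\ \min_{s\le T/\eta}\|G_s-Z\|_F^2\ge(1-\epsilon)e_k .$$
So at each point of $\mathcal E$, the asserted bound holds for all small $\eta$. By Fatou's lemma, its probability has lower limit at least $1-4/n$ as $\eta\to0$. This yields $\eta_0$.

For the second assertion, take $T=n^2/\lambda$ and $s=\lfloor T/\eta\rfloor$. Then $(1-\eta\lambda/2)^s\to e^{-\lambda T/2}$, and the same argument applies to the strict inequality (5). ∎

## 9. Proof of Theorem 4

Write $w=(w_0,\bar w)$. The prediction matrix is $B(\tilde W)S(W)$, with interior features
$$\phi_j(w)=\frac1{\sqrt{n_2}}\left[3w_0\,\sigma(w^Ty_j)^2-6\|\bar w\|^2\sigma(w^Ty_j)+\sigma(w^Ty_j)^3\right]$$
and boundary features $\sigma(w^T\tilde y_j)^3/\sqrt{n_3}$. They have the form required by Condition 1, with $\kappa=3$. On the ball of radius $R$, the three terms in brackets have Lipschitz constants at most $9R^2$, $18R^2$ and $3R^2$. Thus Condition 1 holds, and the three results apply.

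The labels of Corollary 1 have $\|Z\|_F\le2/n$. The corresponding values of $f_i$ and $g_i$ are therefore at most $2/\sqrt n\le1$ in absolute value. The hypothesis of that corollary also forces $4/n<1/2$, which gives the last assertion. ∎

## 10. Auxiliary Lemmas

**Lemma 7** (Gaussian concentration and the Poincaré inequality [18]). *Let $F\ge0$ be a $\beta$-Lipschitz function of a standard Gaussian vector, and let $x>0$. Each of the following inequalities holds with probability at least $1-e^{-x}$:*
$$F\le\sqrt{\mathbb EF^2}+\beta\sqrt{2x},\qquad F\ge\sqrt{\mathbb EF^2}-\beta\left(1+\sqrt{2x}\right).$$

**Lemma 8.** *Let $d$ exceed a universal constant.*

*(i) A standard Gaussian $d\times2$ matrix has least singular value below $\sqrt d/2$ with probability at most $e^{-d/10}$.*

*(ii) Let $y$ be uniform on the unit sphere. Then $\mathbb P_y(|\xi^Ty|>\frac12)\le2e^{-d/8}$ if $\|\xi\|=1$, and $|\mathbb E_y\cos(\xi^Ty)|\le e^{-d}$ if $\|\xi\|\ge e^4d$.*

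*(iii) For even $b\ge2$, the coefficient of $\sigma$ in the orthonormal Hermite basis satisfies $\hat\sigma_b^2\gtrsim b^{-5/2}$.*

*Proof.* Part (i) follows from the bound $\mathbb P(s_{\min}\le\sqrt d-\sqrt2-t)\le e^{-t^2/2}$ of [19].

The first bound in (ii) is the usual estimate for spherical caps. For the second, put $a=d/2-1$. The Fourier transform of the uniform measure on the sphere is
$$\mathbb E_y\cos(\xi^Ty)=\Gamma(a+1)\,(2/\|\xi\|)^aJ_a(\|\xi\|).$$
The Bessel function satisfies $|J_a|\le1$, and $\Gamma(a+1)\le a^a$. So the absolute value is at most $(d/\|\xi\|)^a\le e^{-4a}\le e^{-d}$.

For (iii), Gaussian integration by parts gives $\hat\sigma_b^2=((b-3)!!)^2/(2\pi\,b!)$, and Stirling's formula applies. ∎

**Lemma 9** (Kelley and Meka [16, Lemma 1.6]). *Let $P$ be a polynomial of degree at most $D$, let $w$ be a standard Gaussian vector, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
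$$\|\nabla^bP(w)\|_F\le\frac{CD^3}{\delta}\,\|\nabla^{b-1}P(w)\|_F\qquad\text{for all }1\le b\le D,$$
*where $\nabla^bP$ is the tensor of partial derivatives of order $b$.*
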